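# Mistakes and False Changepoints of Gaussian Processes under Adversarial Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mistake bounds for online Gaussian process (GP) regression with changepoints require that, between changepoints, the GP eventually stops making large errors, whatever inputs it receives. We ask which mean functions have this property under the Gaussian kernel. In dimension $d\ge2$, they are exactly the functions in the reproducing kernel Hilbert space (RKHS). For every other bounded function, including the constant $1$ and almost every draw from the GP's own prior, one fixed input sequence makes the errors unbounded. The same sequence triggers a likelihood ratio changepoint test at every threshold, although nothing changes. In dimension one, by contrast, almost every prior draw is learned. The main step shows that for $d\ge2$ the RKHS norm is equivalent to the largest interpolation error over all designs. We also prove that the worst-case number of $\epsilon$-mistakes on Lipschitz functions in $T$ rounds has order $\epsilon^{-2}T(\log\log T/\log T)^2$.

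**Index Terms**—Gaussian Processes, Mistake Bounds, Changepoint Detection, Kernel Interpolation

## I. INTRODUCTION

An online GP that is monitored for changepoints treats its own large errors as evidence that the environment has changed. This is sound only if such errors die out on stationary data. The GP-NBC algorithm of Grande, Walsh, Chowdhary, Ferguson and How [1] is analyzed on this basis. Their Theorem 1 states a finite mistake bound for a stationary phase with adversarial inputs, for a mean function that is Lipschitz and can be modeled by a GP.

The main tool in [1] is McDiarmid's inequality, which controls the distance from a prediction to its own expectation. The rest of the error is bias, and it depends on the mean function. This raises a question: *for which mean functions does a GP make finitely many mistakes on every input sequence?* Natural candidates are the Lipschitz functions, the analytic functions, the draws from the prior, and the RKHS.

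This paper shows that for $d\ge2$ only the smallest candidate, the RKHS, works (Theorem 2). Even a correctly specified prior gives no protection against inputs chosen with knowledge of the function. On the line it does (Theorem 3). For Lipschitz functions, in every dimension, the worst-case number of mistakes is nearly linear in time, and we determine it up to constants (Theorem 4). Finally, for $d\ge2$, RKHS membership also decides whether the changepoint test has any safe threshold (Theorem 5).

## II. PRELIMINARIES

### A. Problem Definition

Let $U\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $f:U\to\mathbb R$ be bounded. In round $t$ the learner receives $x_t\in U$, predicts $f(x_t)$, and observes $y_t=f(x_t)+\xi_t$. The $\xi_t$ are independent, centered and $\omega$-sub-Gaussian, with $\omega>0$. Noiseless data are a special case.

The input sequence is deterministic: it may depend on $f$, but not on the noise. Our positive results use this restriction, and it only strengthens the negative ones.

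The learner uses the exact posterior of a centered GP with noise variance $\omega^2$ and kernel $k(x,x')=e^{-|x-x'|^2/2}$. Other lengthscales correspond to rescaling $U$. Let $e_t$ be $f(x_t)$ minus the posterior mean at $x_t$ given the first $t-1$ observations. A *mistake* is a round with $|e_t|>\epsilon$, and $M_T$ counts the mistakes up to time $T\le\infty$.

**Definition 1** The function $f$ is **learnable** if $M_\infty<\infty$ almost surely, for every $\epsilon>0$ and every input sequence.

### B. Related Work

For $f$ in the RKHS, the posterior variance controls the error [2], [3]. The sufficiency half of Theorem 2 is a routine consequence. Outside the RKHS, [4] and [5] bound the amplification of a uniform approximation error. Logarithmic learning rates for the Gaussian kernel on finitely smooth functions appear in [6], and a broader case against this kernel is made in [7]. An average error that tends to zero slowly does not by itself force errors of a fixed size, which is what Theorem 4 counts.

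The closest results concern noiseless interpolation. Vazquez and Bect [8] show that, along a fixed design whose predictive variance vanishes, kriging is consistent for almost every prior draw. They ask which functions are predicted consistently along all such designs. On an interval, Gaussian interpolation has a Runge phenomenon [9], but Yarotsky [10] proves convergence on arbitrary nodes for functions analytic in a large enough region. Inverse theorems for kernels of finite smoothness deduce regularity from rates of convergence [11]. Theorem 1 deduces RKHS membership from boundedness of the error alone, and so rules out a multivariate version of [10].

The proof of Theorem 1 uses designs on algebraic hypersurfaces, which are known to keep the posterior variance large [12]. It also uses orthogonal decompositions along polynomial ideals, in the spirit of Newman and Shapiro [13].

### C. Gaussian Processes

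Let $H$ be the RKHS of $k$ on $U$. The posterior mean at $x$ has the form $\sum_iw_iy_i$, where the weights attain the minimum in

$$\sigma^2(x)=\min_w\Big\{\big\|k(\cdot,x)-\textstyle\sum_iw_ik(\cdot,x_i)\big\|_H^2+\omega^2|w|^2\Big\}\le1. \tag{1}$$

The *bias* at $x$ is $b(x)=f(x)-\sum_iw_if(x_i)$. Write $b_t$ and $\sigma_t^2$ for the bias and variance at $x_t$ before round $t$. Both are deterministic. By (1), the noise term $e_t-b_t$ is centered and $\sigma_t$-sub-Gaussian.

For a finite set $X\subset U$, let $s_Xf$ be the element of $H$ of least norm that agrees with $f$ on $X$, with $s_\emptyset f=0$.

**Definition 2** The **worst interpolation error** of $f$ is
$$\Theta(f)=\sup_X\ \sup_{x\in U}|f(x)-s_Xf(x)|.$$

Clearly $\sup_U|f|\le\Theta(f)$, and $\Theta(f)\le\|f\|_H$ for $f\in H$.

Put $\phi_\beta(z)=z^\beta/\sqrt{\beta!}$ for multi-indices $\beta$, and let $\mathcal F$ be the real Hilbert space with orthonormal basis $(\phi_\beta)$. Its elements $g=\sum g_\beta\phi_\beta$ are entire and satisfy $|g(z)|\le\|g\|e^{|z|^2/2}$ on $\mathbb C^d$. The map

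$$f\mapsto F=e^{|x|^2/2}f \tag{2}$$

is an isometry from $H$ onto $\mathcal F$ [14]. For a draw from the prior, the coefficients $F_\beta$ are independent standard normal variables. Such a draw is therefore almost surely entire and outside $H$. Nonzero polynomials also lie outside $H$, because the entire extension of an element of $H$ tends to zero at infinity in $\mathbb R^d$.

### D. Hypothesis Testing

We use the test of [1], scoring each observation before the working model absorbs it. Let $GP_w$ be the posterior given all earlier observations. Let $GP_S$ be the posterior given a window of at most $m_S$ of them, selected by any rule. Put

$$L_t=\log\frac{p(y_t\mid x_t,GP_S)}{p(y_t\mid x_t,GP_w)},\qquad 
W_t=\frac1m\sum_{i=t-m+1}^tL_i-\frac1{t-m}\sum_{i=1}^{t-m}L_i .$$

A changepoint is declared at the first $t>m$ with $W_t\ge\eta$. Since $f$ is fixed, every declaration is false.

## III. THE ADVERSARIAL INPUT SEQUENCE

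The adversary cannot erase earlier observations. Algorithm 1 overcomes them by choosing ever worse interpolation designs.

---

**Algorithm 1** Inputs for a bounded $f$ with $\Theta(f)=\infty$

For $j=1,2,\dots$:

1. Let $Z$ be the list of the $t$ inputs presented so far. Choose a nonempty finite $X\subset U$ and $x\in U$ with $|f(x)-s_Xf(x)|>2j(1+t/\omega^2)$.
2. Present the points of $X$ cyclically. Stop when $|b(z)|>2j$ for some $z\in Z\cup\{x\}$ and the average of $b_i^2$ over all rounds so far is at most $1$.
3. Present $z$, and call this round $t_j$.

---

**Lemma 1** Step 2 always terminates. Hence $|b_{t_j}|>2j$ for all $j$.

*Proof:* Let $r=f-s_Xf$, and let $k_X$ be the GP covariance given exact values on $X$, so that $|k_X|\le1$. Condition first on the repeated observations and then on $Z$. As the repetitions accumulate, the bias converges pointwise to

$$b^*=r-k_X(\cdot,Z)\big(k_X(Z,Z)+\omega^2I\big)^{-1}r(Z).$$

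Evaluating at $Z$ gives $b^*(Z)=\omega^2(k_X(Z,Z)+\omega^2I)^{-1}r(Z)$. Therefore $r=b^*+\omega^{-2}k_X(\cdot,Z)b^*(Z)$, and

$$|r(x)|\le(1+t/\omega^2)\max_{z\in Z\cup\{x\}}|b^*(z)|.$$

So the first stopping condition holds from some time on. So does the second, because $b^*$ vanishes on $X$. ■

## IV. THEORETICAL ANALYSIS

### A. Motivation

It remains to decide when $\Theta(f)=\infty$. Take $d=2$ and cluster the design on the curve $p=0$, where $p=z_1+z_2^n/\sqrt{n!}$. Such data reveal nothing about the component of $F$ along $p$. One further node beside the curve reveals it, and the interpolant changes by $\langle p,F\rangle p/2$. For large $n$, $p$ is close to $z_1$ on $U$. Thus the coefficient $F_{(0,n)}$, whose effect on $f$ is negligible, has an effect of order one on the prediction.

This example exposes one coefficient at a time. To recover the full norm of $F$, we construct hypersurfaces that expose arbitrarily many coefficients at once, with their contributions adding up.

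### B. Stationary Analysis

**Lemma 2** The following hold for every input sequence.

(a) For every $g\in H$, $\ |b_t|\le\Theta(f-g)+\|g\|_H\,\sigma_t$.

(b) For $0<s\le1$, at most $Cs^{-1-d/2}$ rounds have $\sigma_t^2>s$, where $C=C(U,\omega)$.

(c) $\sum_t\Pr(|e_t-b_t|>\lambda)\le\psi(\lambda)$, where $\psi$ depends only on $U$ and $\omega$, is finite for $\lambda>0$, and tends to $0$ as $\lambda\to\infty$.

*Proof:* (a) The bias is linear in $f$, and (1) bounds the bias of $g$. It remains to show that $|b(x)|\le\Theta(f)$ for any $f$. We use a known determinantal averaging identity (cf. [15]). For a list $Z$ of $n$ inputs with Gram matrix $K$, expansion over sublists $X$ gives

$$b(x)\det(K+\omega^2I)=\det\begin{pmatrix}K+\omega^2I&f(Z)\\k(x,Z)&f(x)\end{pmatrix}=\sum_X\omega^{2(n-|X|)}\det(K_X)\,(f-s_Xf)(x).$$

Sublists with a repeated point contribute zero. The coefficients on the right are nonnegative and sum to $\det(K+\omega^2I)$, which proves the bound.

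(b) Divide $U$ into $O(s^{-d/2})$ cells of diameter at most $\sqrt{s/2}$. Suppose the cell of $x_t$ contains at least $2\omega^2/s$ earlier inputs. Since $\|k(\cdot,x)-k(\cdot,x')\|_H\le|x-x'|$, uniform weights on those inputs give $\sigma_t^2\le s$ in (1).

(c) Each term is at most $2e^{-\lambda^2/(2\sigma_t^2)}$. Grouping the variances dyadically and using (b), we may take $\psi(\lambda)=C\sum_{j\ge0}2^{j(1+d/2)}e^{-2^{j-1}\lambda^2}$. ■

**Theorem 1** Let $d\ge2$. Then $\Theta(f)<\infty$ if and only if $f\in H$. Moreover, there is $c=c(U)>0$ such that
$$c\|f\|_H\le\Theta(f)\le\|f\|_H\qquad\text{for all }f\in H.$$

*Proof sketch:* Designs on lines, and on hypersurfaces like the one in Section IV-A, show that $F$ is entire with exponentially bounded coefficients. A second family of hypersurfaces removes the exponential growth. A third family, built from the Taylor polynomials of $F$, shows that the coefficients are square summable. The full proof is in Appendix A. ■

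**Theorem 2** Let $d\ge2$. A bounded function $f$ is learnable if and only if $f\in H$. If $f\in H$, then for each $\epsilon>0$, $\mathbb EM_\infty$ is bounded uniformly over input sequences. If $f\notin H$, there is an input sequence on which $\limsup_t|e_t|=\infty$ almost surely.

*Proof:* Suppose that

$$\Theta(f-g)\le\epsilon/2\quad\text{for some }g\in H. \tag{3}$$

By Lemma 2(a), a mistake requires $\|g\|_H\sigma_t>\epsilon/4$ or $|e_t-b_t|>\epsilon/4$. Parts (b) and (c) bound the expected number of such rounds. For $f\in H$, take $g=f$.

If $f\notin H$, then $\Theta(f)=\infty$ by Theorem 1, so Algorithm 1 applies. Lemma 1 gives $\Pr(|e_{t_j}|\le j)\le2e^{-j^2/2}$, and the Borel–Cantelli lemma finishes the proof. ■

**Theorem 3** If $d=1$, the restriction to $U$ of every real entire function is learnable. Consequently, a draw from the prior is almost surely learnable if $d=1$, and almost surely not learnable if $d\ge2$.

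*Proof:* Fix a circle $|z|=R$ that encloses the interval $U$ at a distance greater than its length. Theorem 2 of [10], with the explicit constant in its proof, gives
$$\Theta(f)\le C(U,R)\max_{|z|=R}|F(z)|$$
for every entire $f$. The Taylor polynomials of $F$ lie in $\mathcal F$ and converge uniformly on the circle. Hence (3) holds for every $\epsilon$, and the argument following (3) applies. The statement about prior draws follows from Section II-C and Theorem 2. ■

Next we count mistakes on Lipschitz functions. Let $\mathrm{Lip}$ be the class of 1-Lipschitz functions $f:U\to[-1,1]$.

**Theorem 4** Let $d\ge1$. There are $c,C>0$, depending only on $U$ and $\omega$, such that for every $\epsilon>0$ and all sufficiently large $T$,

$$\frac{cT}{\epsilon^2}\Big(\frac{\log\log T}{\log T}\Big)^2\le\sup_{f\in\mathrm{Lip}}\ \sup_{x_1,\dots,x_T}\mathbb EM_T\le\frac{CT}{\epsilon^2}\Big(\frac{\log\log T}{\log T}\Big)^2 .$$

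*Proof sketch:* With $T$ observations, the GP resolves polynomials of degree $n\asymp\log T/\log\log T$, which leaves an approximation error of order $1/n$. A suitable design amplifies this error to order $\epsilon$ at a point whose variance is only $O(\epsilon^2n^2/T)$. Correcting it then takes order $T/(\epsilon n)^2$ rounds. The full proof is in Appendix B. ■

This failure belongs to the GP and not to the prediction problem. Averaging the observations within cells of diameter $\epsilon/2$ makes a bounded expected number of mistakes on $\mathrm{Lip}$.

### C. Changepoint Analysis

Unbounded noise can eventually cross a fixed threshold by chance. We therefore assume bounded observations here, as [1] does.

**Theorem 5** Let $d\ge2$, let the noise be uniformly bounded, and fix $m$ and $m_S$.

(a) If $f\in H$, then for every $\delta>0$ there is a threshold $\eta$ such that, on every input sequence, the probability of ever declaring a changepoint is at most $\delta$.

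(b) If $f\notin H$, there is one input sequence on which, for every threshold, a changepoint is declared almost surely.

*Proof:* Both predictive variances lie in $[\omega^2,1+\omega^2]$. By (1), the weights of $GP_S$ satisfy $|w|\le1/\omega$, so its mean is bounded. Hence, with positive constants independent of the inputs,

$$ce_t^2-C\le L_t\le Ce_t^2+C. \tag{4}$$

(a) By Lemma 2, $\sup_t|e_t|\le\|f\|_H+\lambda$ with probability at least $1-\psi(\lambda)$. On this event, (4) bounds $\sup_tW_t$. Choose $\lambda$ with $\psi(\lambda)\le\delta$.

(b) Use Algorithm 1 and let $j\ge2m$. Since $\mathbb Ee_i^2\le b_i^2+1$, Step 2 ensures that the average of $e_i^2$ over $i\le t_j-m$ has expectation at most $4$. With probability tending to one as $j\to\infty$, this average is at most $j$ and $|e_{t_j}|>j$. Then (4) gives $W_{t_j}\ge cj^2/m-C(j+2)$, which tends to infinity. ■

## V. CONCLUSIONS

In two or more dimensions, the RKHS assumption is necessary and sufficient for a GP with the Gaussian kernel to make finitely many mistakes on all input sequences. It is also necessary and sufficient for the changepoint test to have a safe threshold. Lipschitz continuity permits a nearly linear number of mistakes in every dimension.

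These results concern the exact posterior with fixed hyperparameters, and do not analyze the sparse approximation used in [1]. Theorem 2 gives no rate for an individual function, and the sequences it constructs may take very long to produce errors. The rate for prior draws in dimension $d\ge2$ is left open.

## APPENDIX A
## PROOF OF THEOREM 1

Assume $\Theta=\Theta(f)<\infty$. The kernel is invariant under rigid motions, so we may place the origin at any interior point of $U$ and use any orthonormal frame. Let $F$ be as in (2). Subscripts such as $g_{<N}$ denote the part of a Taylor series in the indicated degrees. We write $\langle g,F\rangle=\sum g_\beta F_\beta$ whenever the sum converges absolutely. Constants may depend on $f$ and $U$.

### Step 1: Smoothness

Fix $n\ge1$ and consider $X=\{x+jhv:0\le j\le n\}\subset U$, with $|v|=1$ and $h>0$. The interpolant $s_Xf$ lies in the span of the divided differences of $t\mapsto k(\cdot,x+tv)$ at $0,h,\dots,jh$, for $j=0,\dots,n$.

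These $n+1$ elements of $H$ depend continuously on $(x,v,h)$ in a compact set that includes $h=0$. They are linearly independent throughout that set. Hence the $H$-norm and the supremum norm on $U$ are uniformly equivalent on their spans, and $\|s_Xf\|_H\le C_n\Theta$.

It follows that the $n$th finite difference satisfies
$$|\Delta_{hv}^nf(x)|=|\Delta_{hv}^ns_Xf(x)|\le C_n'h^n.$$
Taking $n=1$ shows that $f$ is continuous on $U$. In the interior, all distributional derivatives $\partial_v^nf$ are bounded. By polarization, so are all mixed derivatives, and $f$ is smooth there.

### Step 2: Designs on a hypersurface

Let $\mathfrak m$ be the space of real polynomials that vanish at $0$. Let $p\in\mathfrak m$ with $\nabla p(0)\ne0$. For $N\ge2$, put
$$I_N=\{g\in\mathcal F:\ g-ph=O(|z|^N)\text{ for some polynomial }h\},$$
and define $I_N'$ in the same way with $h\in\mathfrak m$.

Let $u_N$ be the element of least norm in $p+I_N'$. It is a polynomial of degree less than $N$, it spans $I_N\ominus I_N'$, and $\|u_N\|\le\|p\|$. We claim that

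$$|\langle u_N,F\rangle|\,|u_N(x)|\,e^{-|x|^2/2}\le2\Theta\|p\|^2\qquad(x\in U). \tag{5}$$

Choose real analytic coordinates $w$ centered at $0$ with $w_1=p$. Then $I_N$ is the joint kernel of the functionals $\partial_w^\beta|_0$ with $\beta_1=0$ and $|\beta|<N$. For $I_N'$, add the index $(1,0,\dots,0)$. Both index sets are downward closed.

For either set, interpolate at the nodes $w=\delta\beta$. Evaluations at these nodes span the same functionals as the corresponding tensor product divided differences. As $\delta\to0$, the latter converge to the independent functionals $\partial_w^\beta|_0/\beta!$. The convergence holds in the dual norm of $\mathcal F$ and, by Step 1, on $F$.

The two interpolants of $F$ therefore converge to the projections of $F_{<N}$ onto $I_N^\perp$ and $(I_N')^\perp$. These projections differ by $\langle u_N,F\rangle u_N/\|u_N\|^2$. Each is within $\Theta e^{|x|^2/2}$ of $F(x)$, which proves (5).

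### Step 3: First bounds on the coefficients

Let $\alpha_1=0$ and $n=|\alpha|\ge2$, and take $p=z_1+\phi_\alpha$. Give $z_1$ weight $n$ and the other variables weight $1$. Both monomials of $p$ have weight $n$, and all monomials occurring in $p\mathfrak m$ have larger weight. Thus $u_N=p$ for $N>n$. Likewise $u_N=p$ for $p=z_1$.

Apply (5) to both polynomials at a point $(\rho,0,\dots,0)\in U$ with $\rho>0$. This gives, in every orthonormal frame,

$$|F_\alpha|\le C\quad\text{whenever some }\alpha_i=0. \tag{6}$$

The constant depends only on $\Theta$ and on a lower bound for the distance from the origin to $\partial U$. Since $d\ge2$, (6) implies $|\partial_v^nF(0)|\le C\sqrt{n!}$ for all unit vectors $v$.

Moving the origin to $a$ multiplies $F$ by $e^{-a\cdot x+|a|^2/2}$. By Leibniz's rule, $|\partial_v^nF(a)|\le C^{n+1}\sqrt{n!}$, locally uniformly in the interior of $U$. Taylor's theorem along segments shows that $F$ equals its Taylor series there.

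Polarization gives $|\partial^\beta F(0)|\le Ce^n\sqrt{n!}$ for $|\beta|=n$. Hence

$$|F_\beta|\le CA^{|\beta|} \tag{7}$$

with $A=e\sqrt d$. The series is therefore entire, and by continuity it represents $F$ on all of $U$.

Now let $\alpha_1=1$ and $\alpha'=(0,\alpha_2+1,\alpha_3,\dots,\alpha_d)$. Rotate the frame by an angle $\theta$ in the first two coordinates. The coefficient of $\phi_{\alpha'}$ is a trigonometric polynomial in $\theta$ of degree at most $|\alpha|$, bounded by (6). Its derivative at $0$ is $\pm\sqrt{\alpha_2+1}\,F_\alpha$. Bernstein's inequality, together with (6), gives

$$|F_\alpha|\le C(1+|\alpha|)\quad\text{whenever }\min_i\alpha_i\le1. \tag{8}$$

### Step 4: Letting $N$ tend to infinity

We do not yet know that $F\in\mathcal F$, so norm convergence of $u_N$ is not enough to pass to the limit in (5). Call $u\in\mathcal F$ *rapidly decaying* if $\|u_{\ge j}\|\le Cj^{-cj}$ for some $C,c>0$ and all $j\ge1$.

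**Lemma 3** Let $p$ be as in Step 2 and irreducible over $\mathbb C$. Suppose that the orthogonal projection $u$ of $p$ onto $(p\mathfrak m)^\perp$ is rapidly decaying. Then (5) holds with $u$ in place of $u_N$.

*Proof:* Constants in this proof may depend on $p$. By (7) and the decay of $u$, it suffices to prove that $\|u-u_N\|\le CN^{-cN}$.

Since $u\in p+I_N'$, the difference $u-u_N$ is the projection of $u$ onto $I_N'$. The functional
$$L(g)=\langle u,g\rangle-\langle u,p\rangle\frac{\nabla g(0)\cdot\nabla p(0)}{|\nabla p(0)|^2}$$
agrees with $\langle u,\cdot\rangle$ on $I_N'$. It vanishes on all polynomial multiples of $p$, and its coefficients decay rapidly. So it suffices to show that $|L(g)|\le CN^{-cN}$ for $g\in I_N$ with $\|g\|\le1$.

*Division.* Let $n=\deg p$. After a generic real rotation, $p$ contains the monomial $z_d^n$ and $\partial_dp(0)\neq0$. Write $z=(z',z_d)$. The roots $\zeta_1,\dots,\zeta_n$ of $p(z',\cdot)$ are $O(1+|z'|)$. For a sufficiently large constant $C'$, define

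$$h(z)=\frac1{2\pi i}\oint_{|\zeta|=C'(1+|z|)}\frac{g(z',\zeta)\,d\zeta}{p(z',\zeta)(\zeta-z_d)},\qquad r=g-ph.$$

Then $h$ and $r$ are entire and bounded by $Ce^{C|z|^2}$. Also, $r(z',\cdot)$ is the polynomial of degree less than $n$ that interpolates $g(z',\cdot)$ at the roots. Cauchy's estimates give $|h_\beta|,|r_\beta|\le C^{|\beta|+1}$. We may therefore sum term by term to obtain $L(ph)=0$, so $L(g)=L(r)$.

*Smallness on the hypersurface.* The product $R(z')=\prod_ig(z',\zeta_i(z'))$ is entire and bounded by $Ce^{C|z'|^2}$. The factor belonging to the root through the origin is $O(|z'|^N)$, so $R$ vanishes to order at least $N$ at $0$. The Schwarz lemma on the ball of radius $\sqrt N$ gives

$$|R(z')|\le C^NN^{-N/2}\qquad(|z'|\le1). \tag{9}$$

We use a standard propagation inequality. Let $V$ be a connected complex manifold with a smooth volume form, and let $\Gamma\subset V$ be compact. Every holomorphic function $\chi$ on $V$ with $|\chi|\le1$ satisfies

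$$\int_\Gamma\log\frac1{|\chi|}\le C(V,\Gamma)\inf_\Gamma\log\frac1{|\chi|}. \tag{10}$$

Indeed, the integrand is nonnegative and superharmonic in each chart. On a small coordinate ball, the mean value inequality bounds its integral by a constant times its infimum. A finite connected family of overlapping balls covering $\Gamma$ then gives (10).

Choose a closed ball $\Omega\subset\{|z'|<1\}$ on which the roots are distinct, and let $\Gamma$ be the union of their $n$ graphs over $\Omega$. Because $p$ is irreducible, the regular points of $\{p=0\}$ form a connected complex manifold. Let $V$ be a connected, relatively compact open subset of it that contains $\Gamma$. On $V$ we have $|g|\le C$.

By (9), $\int_\Gamma\log(C/|g|)\ge cN\log N$ for large $N$. By (10), $|g|\le CN^{-cN}$ on $\Gamma$.

*Smallness of the remainder.* Lagrange's formula now gives $|r|\le CN^{-cN}$ on $\Omega\times\{|z_d|\le1\}$. Apply (10) to $r/C$ on a large ball in $\mathbb C^d$. This yields $|r|\le CN^{-c_1N}$ on the unit polydisc, for some $0<c_1\le1$.

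Hence $|r_\beta|\le CN^{-c_1N/2}$ for $|\beta|\le c_1N$. For the remaining indices, use $|r_\beta|\le C^{|\beta|+1}$ and the rapid decay of $L$. Together these give $|L(r)|\le CN^{-cN}$. ■

### Step 5: Computing the projection

Let $p=q+\lambda\phi_\alpha$, where $\lambda>0$, $q\in\mathfrak m$, and each monomial $z^\gamma$ of $q$ satisfies $\gamma_i<\alpha_i$ for all $i$. Put $n=|\alpha|$. Let $Y$ be the closed span of $\{\phi_{\alpha+\beta}:\beta\ne0\}$, with orthogonal projection $\Pi$.

Define $J:Y\to\mathcal F$ by $J(\lambda\phi_\alpha h)=qh$ for $h\in\mathfrak m$. Since $\phi_\alpha\phi_\beta=\binom{\alpha+\beta}{\beta}^{1/2}\phi_{\alpha+\beta}$, we have

$$J\phi_{\alpha+\beta}=\frac1\lambda\sum_\gamma q_\gamma t_{\gamma,\beta}\,\phi_{\gamma+\beta},\qquad 
t_{\gamma,\beta}^2=\prod_{i=1}^d\prod_{j=1}^{\beta_i}\frac{\gamma_i+j}{\alpha_i+j}\le\frac n{n+|\beta|}. \tag{11}$$

Thus $J$ is bounded, and $t_{\gamma,\beta}$ decreases in each coordinate of $\beta$.

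The operator $I+J$ maps the polynomials in $Y$ onto $p\mathfrak m$, and $\Pi p=0$. Therefore the projection in Lemma 3 is $u=p+y+Jy$, provided that $y\in Y$ solves

$$y+Gy=-J^*p,\qquad G=\Pi J+J^*\Pi+J^*J. \tag{12}$$

Any such $u$ is rapidly decaying. To see this, note that $J^*p$ has degree less than $2n$, and $G$ raises degrees by at most $n$. By (11), $\|y_{\ge j}\|\le C_p\,j^{-1/2}\|y_{\ge j-n}\|$ for $j\ge2n$. Iterating gives rapid decay of $y$, and hence of $u$.

We solve (12) by a Neumann series in the norms $|g|_A=\sum_\beta A^{|\beta|}|g_\beta|$, $A\ge1$. The same notation is used for the induced operator norms.

Let $\ell=z_1+\dots+z_d$. For $n\ge2$, the polynomial $\ell+\lambda\phi_\alpha$ is irreducible. Its homogenization $z_0^{n-1}\ell+\lambda\phi_\alpha$ is primitive as a polynomial in $z_0$, because $d\ge2$, and its reversal is Eisenstein at $\ell$.

Finally, fix $x_*=(s,\dots,s)\in U$ with $s>0$ so small that

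$$|g(x_*)|\le\tfrac12\ell(x_*)\quad\text{whenever }\|g\|\le1\text{ and }g_{<2}=0. \tag{13}$$

### Step 6: Removing the exponential growth

Suppose (7) holds for some $A>1$, and put $A'=\max(1,A/1.2)$. Let $\min_i\alpha_i\ge2$, with $n=|\alpha|$ large. Apply Step 5 with $q=\ell$ and $\lambda=10d(A')^n$.

By (11), $|J|_A\le dA^{1-n}/\lambda$ and $|J^*|_A\le dA^{n-1}/\lambda$.

On the vectors $\phi_\kappa$ with $\kappa\ge\alpha$, the operator $J^*$ is much smaller. For each unit multi-index $\gamma$,

$$t_{\gamma,\kappa-\gamma}^2\le t_{\gamma,\alpha-\gamma}^2\le\frac{2n}{\prod_i\binom{2\alpha_i}{\alpha_i}}\le2n(2n+1)^d4^{-n}.$$

For large $n$, this gives $|J^*\Pi|_A\le(A/1.9)^n/\lambda$. Since $J^*\ell=0$, it also gives $|J^*p|_A\le(A^2/1.9)^n$.

Consequently $|G|_A\le1/2$. The same estimates hold with $A$ replaced by $1$ and $\lambda$ unchanged. So (12) has a solution, and

$$|u-p|_A\le4(A^2/1.9)^n,\qquad|u-p|_1\le4\cdot1.9^{-n}.$$

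Also $\lambda\phi_\alpha(x_*)\to0$ as $n\to\infty$, so $u(x_*)\to\ell(x_*)>0$. Lemma 3 gives $|\langle u,F\rangle|\le C\lambda^2$, with $C$ independent of $\alpha$. On the other hand,

$$\langle u,F\rangle=\langle\ell,F\rangle+\lambda F_\alpha+O\big((A^2/1.9)^n\big).$$

Since $A^2\le1.44(A')^2$, we conclude that $|F_\alpha|\le C(A')^n$.

If $A'>1$, this bound and (8) give (7) with $A'$ in place of $A$, and we repeat the argument. After finitely many repetitions $A'=1$. Therefore

$$|F_\beta|\le C\ \text{ if }\min_i\beta_i\ge2,\qquad|F_\beta|\le C(1+|\beta|)\ \text{ for all }\beta. \tag{14}$$

### Step 7: Square summability

Fix $D\ge2$. Write the part of $F$ in degrees $2,\dots,D$ as $R_Dg$, where $R_D\ge0$ and $g$ is a unit vector supported in those degrees. We bound $R_D$ independently of $D$.

Apply Step 5 with
$$\alpha=(M,\dots,M),\qquad\lambda=1,\qquad q=\ell+\tau g,$$
where $M\ge D+2$. The reducible forms of a given degree constitute a Zariski closed set, and $p$ is irreducible at $\tau=0$. Hence $p$ is irreducible for all but finitely many $\tau$. Choose such a $\tau\in[1/2,1]$.

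Now let $M\to\infty$ with $D$ fixed. For $\beta\ne0$, (11) gives

$$t_{\gamma,\beta}^2\le\frac{D+1}{M+1},\qquad t_{\gamma,\beta}\le\frac{D+2}{1+\max_i\beta_i}.$$

The second bound follows by telescoping $\prod_j(D+j)/(D+2+j)$.

By the first bound, $|J|_1$ and $|J^*|_1$ tend to zero. So (12) has a solution with $|y|_1\to0$, and $|u-p|_1\to0$. The first part of (14) gives $\langle y,F\rangle\to0$.

The second bound and the second part of (14) show that $\langle J\phi_{\alpha+\beta},F\rangle$ is bounded uniformly in $M$ and $\beta$. Hence $\langle Jy,F\rangle\to0$ as well, and

$$\langle u,F\rangle=\langle\ell,F\rangle+\tau R_D+F_\alpha+o(1).$$

By (13), $u(x_*)\ge\ell(x_*)/2-o(1)$. Moreover $\|p\|^2\le d+2$, and $F_\alpha$ is bounded by (14). Lemma 3 therefore gives $R_D\le C$, with $C$ independent of $D$. Thus $F\in\mathcal F$ and $f\in H$.

Finally, the functions with $\Theta<\infty$ form a Banach space under $\Theta$, because $\Theta$ dominates the supremum norm and is lower semicontinuous under pointwise limits. We have shown that the bounded inclusion of $H$ into this space is onto. The open mapping theorem gives the equivalence of norms. ■

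## APPENDIX B
## PROOF OF THEOREM 4

Write $\nu=\log T/\log\log T$.

### Upper bound

The identity of Zhdanov and Kalnishkan [16], applied to the noiseless values of $f$, states that

$$\sum_{t\le T}\frac{b_t^2}{\omega^2+\sigma_t^2}=\min_{g\in H}\Big\{\|g\|_H^2+\omega^{-2}\sum_{t\le T}(f-g)(x_t)^2\Big\}. \tag{15}$$

Extend $F$ to a Lipschitz function on a cube containing $U$ and $[-1,1]^d$. Jackson's theorem gives a polynomial $P$, of degree at most $n$ in each variable, with $|F-P|\le C/n$ on the cube. Since $P$ is bounded on $[-1,1]^d$, its monomial coefficients are at most $C^n$. Hence $\|P\|^2\le C^n(n!)^d$.

For $n=\lfloor\nu/(3d)\rfloor$, this is at most $T^{1/3+o(1)}$. Taking $g=e^{-|x|^2/2}P$ in (15) gives $\sum_tb_t^2\le CT/\nu^2$. By Lemma 2(c),
$$\mathbb EM_T\le\frac{4CT}{\epsilon^2\nu^2}+\psi(\epsilon/2).$$

### Lower bound

All inputs will lie on a segment of $U$, which we identify with $[-a,a]$, $0<a\le1$. On it, $k$ is the univariate Gaussian kernel. Throughout, $T$ is sufficiently large.

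*The nodes.* Put $z_i=(i-\frac{n+1}2)h$ for $1\le i\le n$. Let $\pi(z)=\prod_i(z-z_i)$, let $l_i$ be the Lagrange polynomials of these nodes, and put

$$D=\sum_i\frac1{|\pi'(z_i)|}=\frac{(2/h)^{n-1}}{(n-1)!}.$$

Let $n$ be the largest integer with $n\log n+(1+2\log(2/a))n\le\log T$. Define $h$ by

$$D^2n!=T. \tag{16}$$

Then $n\sim\nu$, and Stirling's formula gives $nh\to a$.

The function $\sum_i|l_i|$ equals $1$ at $z_n$ and $2^n-1$ at $z_n+h$. So there is $x\in(z_n,z_n+h)$ with

$$\sum_i|l_i(x)|=\Lambda:=20\epsilon n/a.$$

Since $|x-z_i|\le2$, we have $|\pi(x)|\le2\Lambda/D$.

*Two norm estimates.* By symmetry, $\prod_i(1-z_i\zeta)=\prod_{z_i>0}(1-z_i^2\zeta^2)$. On the circle $|\zeta|=2/\sqrt n$, this product is bounded above and below in modulus by positive absolute constants. So are $1-z_i\zeta$ and $1-x\zeta$. By Cauchy's estimates, the coefficient of $\zeta^j$ is at most $C(\sqrt n/2)^j$ in modulus in each of

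$$\prod_{i'\ne i}(1-z_{i'}\zeta)\qquad\text{and}\qquad(1-x\zeta)^{-1}\prod_i(1-z_i\zeta)^{-1}.$$

The first function lists the coefficients of $\pi/(z-z_i)$ in reverse order. Using $(n-1-j)!\le(n-1)!\,(e/(n-1))^j$, we obtain $\|\pi/(z-z_i)\|^2\le C(n-1)!$. By (16), the polynomial $P=\sum_i\operatorname{sign}(l_i(x))\,l_i$ therefore satisfies

$$|P(z_i)|=1,\qquad P(x)=\Lambda,\qquad\|P\|^2\le CT/n. \tag{17}$$

The coefficient of $\zeta^j$ in the second function is the divided difference of $z^{n+j}$ at $z_1,\dots,z_n,x$. By the interpolation remainder formula, the functional $g\mapsto g(x)-\sum_il_i(x)g(z_i)$ on $\mathcal F$ has squared norm at most

$$C\pi(x)^2\sum_{j\ge0}\frac{(n/4)^j}{(n+j)!}\le\frac{C\pi(x)^2}{n!}\le\frac{C\Lambda^2}T. \tag{18}$$

*The design.* Present each $z_i$ exactly $\lceil T|l_i(x)|/(4\Lambda)\rceil$ times. This is the classical allocation for extrapolation [17], and it takes at most $T/2$ rounds.

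In (1), spread the trial weight $e^{(z_i^2-x^2)/2}l_i(x)$ evenly over the observations at $z_i$. The first term of (1) is bounded by (18), and the second by $4\omega^2\Lambda^2/T$. Hence the posterior variance at $x$ satisfies

$$\sigma^2\le C_1\Lambda^2/T,\qquad C_1=C_1(\omega). \tag{19}$$

Let $w_i$ be the actual total posterior weight of node $z_i$ in the prediction at $x$. Apply (1) to the function $e^{-z^2/2}P$. By (17) and (19),

$$\sum_i|w_i|\ge e^{-1/2}\Lambda-\sigma\|P\|\ge\Lambda/2 .$$

*The function.* Set $f(z_i)=\frac h2\operatorname{sign}(w_i)$, and extend $f$ to a 1-Lipschitz function on $U$ with $|f|\le h/2$. Then

$$|b(x)|\ge\frac h2\Big(\frac\Lambda2-1\Big)\ge4\epsilon .$$

Present $x$ in all remaining rounds. After $j$ repetitions, the bias at $x$ has been multiplied by $\omega^2/(\omega^2+j\sigma^2)$. By (19), it remains at least $2\epsilon$ in modulus for $\lfloor\omega^2T/(C_1\Lambda^2)\rfloor$ rounds, a number smaller than $T/2$.

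In these rounds the noise term has variance at most $\sigma^2=o(1)$, so each is a mistake with probability at least $1/2$. Hence $\mathbb EM_T\ge cT/(\epsilon\nu)^2$. ■
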